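\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\def\Cov{{\rm Cov}}
\def\done{\hfill$\square$}

\title{An Elementary Proof of the Central Limit Theorem\\ for Metric Auto-Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal component analysis for curves with values in a metric space rests on a theorem of Dubey and M\"uller: for H\"older continuous curves, the sample metric auto-covariance surface is asymptotically Gaussian in the supremum norm. Their proof invokes the bracketing central limit theorem for $U$-processes. We give a short, self-contained proof under the same assumptions, namely an arbitrary H\"older exponent and a square integrable H\"older constant. It uses no entropy, chaining, symmetrization or truncation. The sample surface is H\"older continuous from the outset, so its H\"older constant can be bounded by looking near a single pair of points. Tightness then reduces to one exponential moment of a real valued $U$-statistic. The formula for the limiting covariance in the original statement needs a correction, which we supply.

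\medskip\noindent
KEY WORDS: Functional Data Analysis, H\"older Continuity, Metric Covariance, Random Objects, Tightness, $U$-Process.
\end{abstract}

\section{Introduction}

Time courses of distributions, networks or covariance matrices often take values in a space where only distances are available. For such data, Dubey and M\"uller (2019) introduced a metric auto-covariance surface $C$ and based a functional principal component analysis on its eigenfunctions. Their main result, Theorem 1, states that the natural estimator $\hat C$ satisfies a central limit theorem uniformly on $[0,1]^2$. Their rates for eigenvalues, eigenfunctions and object principal components all draw on it. For the transfer of such limit theorems to principal components, see also Holzmann and Wilk (2026).

The difficulty is tightness. Second moments of increments yield the exponent $2\alpha$, where $\alpha\le1$ is the H\"older exponent of the curves. This is too small for Kolmogorov's criterion on a square, and no higher moment of the H\"older constant is assumed. Dubey and M\"uller therefore compute bracketing numbers and apply Theorem 4.10 of Arcones and Gin\'e (1993). That theorem extends to $U$-processes the result of Ossiander (1987), which is proved by chaining with a truncation at every scale. Nolan and Pollard (1988) give a related theory based on covering numbers.

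Shorter routes are suggested by the central limit theorem for independent continuous random functions (Dudley, 1974; Gin\'e, 1974; Jain and Marcus, 1975), and by its treatment through type 2 mappings (Zinn, 1977) or majorizing measures (Heinkel, 1977). The last approach descends from the lemma of Garsia, Rodemich and Rumsey (1970) and is the closest to ours. The most economical argument that we can assemble from this literature has four stages. One reduces to independent summands, symmetrizes, and applies Khintchine's inequality given the data. One then passes from increments to suprema by chaining, by the Garsia--Rodemich--Rumsey lemma or by a fractional Sobolev embedding (Di Nezza et al., 2012). The usual proofs of all three tools sum over an infinite sequence of scales.

We keep only the first stage, which is the averaging identity of Hoeffding (1963). The second and third are replaced by the inequality $e^{z-z^2}\le1+z+z^2$. Bounds of this type are standard for self-normalized sums (Bercu and Touati, 2008, 2018). Related ones occur in robust estimation (Catoni, 2012), where they have been combined with Hoeffding's identity (Minsker and Wei, 2020). For the fourth stage, we observe that a sum over scales serves to \emph{establish} continuity, whereas $\hat C-C$ is already H\"older continuous for every $n$. Only the size of its H\"older constant is in question, and it suffices to examine the one scale at which this constant is nearly attained. Choosing such a pair of points is a familiar device in elliptic regularity theory (see, e.g., Simon, 1997). We thus claim no novelty for the separate ingredients. The contribution is their combination into a proof that needs no empirical process theory.

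Section 2 gives the setting, and section 3 states two lemmas and the theorem. Section 4 explains the correction to the limiting covariance, and section 5 is a brief discussion. Complete proofs are in section S1 of the supplement, which follows the references.

\section{Metric Covariance}

Let $(\Omega,d)$ be a separable metric space with diameter $M<\infty$. This includes the totally bounded spaces of Dubey and M\"uller (2019). Let $X=\{X(t)\}_{t\in[0,1]}$ be an $\Omega$-valued process, and let $X',X'',X_1,X_2,\ldots$ be independent copies of it. We equip $T=[0,1]^2$ with the maximum norm $|\cdot|$, so that $T$ has diameter one and area one. For $u=(s,t)\in T$ and curves $x,y$, put
\[
f_u(x,y)=d^2(x(s),y(t))+d^2(y(s),x(t))-d^2(x(s),x(t))-d^2(y(s),y(t)).
\]
This kernel is symmetric in $(x,y)$, and $|f_u|\le2M^2$. The \emph{metric auto-covariance function} is
\[
C(u)=\tfrac14\,Ef_u(X,X').
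\]

We write $\mathcal C(T)$ for the space of continuous real functions on $T$ with the supremum norm. For $g\in\mathcal C(T)$ and $0<\beta\le1$, let
\[
[g]_\beta=\sup_{u\ne v}\frac{|g(u)-g(v)|}{|u-v|^\beta}.
\]

\section{Estimation and Theory}

For $n\ge2$ and a real function $k$ of two curves, define the average
\[
A_nk=\frac1{n(n-1)}\sum_{1\le i\ne j\le n}k(X_i,X_j).
\]
The estimator of $C$ is $\hat C(u)=\frac14A_nf_u$. With the centered kernel $h_u=\frac14f_u-C(u)$, the process of interest is
\[
U_n(u)=\sqrt n\,\{\hat C(u)-C(u)\}=\sqrt n\,A_nh_u .
\]
There is one assumption, for which we retain the label used by Dubey and M\"uller.
\begin{itemize}
\item[(A4)] There are $\alpha\in(0,1]$ and a measurable $G\ge0$ with $\|G\|_2^2=E\{G(X)^2\}<\infty$ such that, with probability one,
\[
d(X(s),X(t))\le G(X)\,|s-t|^\alpha\qquad\text{for all }s,t\in[0,1].
\]
\end{itemize}

Fix any $\beta\in(0,\alpha)$, for instance $\beta=\alpha/2$. We measure the roughness of $g\in\mathcal C(T)$ by an integral of Garsia--Rodemich--Rumsey type,
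\[
J(g)=\int_T\int_T\exp\left\{\frac{g(u)-g(v)}{|u-v|^\alpha}\right\}du\,dv .
\]
Exchanging $u$ and $v$ shows that $\exp$ can be replaced by $\cosh$, so $J(g)\ge1$. The first lemma is deterministic. Its point is that a nearly extremal increment of $g$ remains large when its endpoints are moved slightly, and is therefore detected by the integral.

\begin{lem}\label{lem:pair}
If $[g]_\beta<\infty$, then
\[
[g]_\beta\le8\log J(g)+K,\qquad\text{where }K=32\left(\frac{\log4}{\beta}+\frac1{\alpha-\beta}\right).
\]
\end{lem}

To apply this we need an exponential moment, while (A4) provides only a second moment. The second lemma closes the gap by subtracting an empirical second moment in the exponent. The subtracted term depends only on the envelope $L$, so it will be the same for all increments.

\begin{lem}\label{lem:exp}
Let $k$ and $L$ be measurable functions of two curves with $|k|\le L$, $Ek(X,X')=0$ and $\sigma^2=EL^2(X,X')<\infty$. Then, for $n\ge2$ and $m=\lfloor n/2\rfloor$,
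\[
E\exp\{\sqrt m\,A_nk-A_n(L^2)\}\le e^{\sigma^2}.
\]
\end{lem}

Integrating Lemma \ref{lem:exp} over pairs of points and applying Lemma \ref{lem:pair} gives tightness, and with it the main result.

\begin{thm}\label{thm:main}
If (A4) holds, then $U_n$ converges weakly in $\mathcal C(T)$ to a centered Gaussian process with covariance
\begin{equation}\label{eq:R}
R(u,v)=\tfrac14\,\Cov\{f_u(X,X'),\,f_v(X,X'')\},\qquad u,v\in T.
\end{equation}
\end{thm}

Since $\mathcal C(T)$ embeds isometrically in $\ell^\infty(T)$, the convergence also holds in the sense customary for $U$-processes. The same proof gives bounds that are valid at every sample size.

\begin{cor}\label{cor:finite}
Assume (A4) and put $B=14(16+K)M\|G\|_2$. For all $n\ge2$,
\[
E([U_n]_\beta)\le B,\qquad E\sup_{u\in T}|\hat C(u)-C(u)|\le\frac{M^2+B}{\sqrt n}.
\]
\end{cor}

\section{The Limiting Covariance}

Theorem 1 of Dubey and M\"uller (2019), in its arXiv version, gives the covariance as $\Cov\{f_u(X,X'),f_v(X,X')\}$. In \eqref{eq:R} there is a factor $\frac14$, and the two kernels share only one argument. The following example shows that a change is unavoidable.

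Take $\Omega=[-1,1]$ and constant curves $X(t)=\xi$, where $E\xi=0$, and write $\mu_j=E\xi^j$. Then $f_u(X,X')=2(\xi-\xi')^2$ and $\hat C$ is the ordinary unbiased sample variance. Formula \eqref{eq:R} returns its classical asymptotic variance $\mu_4-\mu_2^2$, whereas the printed formula returns $8(\mu_4+\mu_2^2)$. For a fair random sign these values are $0$ and $16$, and one sees directly that
\[
U_n=\frac{\sqrt n}{n-1}\,(1-n\bar\xi_n^{\,2})\longrightarrow0\quad\text{in probability},
\]
because the sample mean satisfies $E(n\bar\xi_n^{\,2})=1$.

The correction has no bearing on the later arguments of Dubey and M\"uller, which use the theorem only through the bound $\sup_u|\hat C(u)-C(u)|=O_P(n^{-1/2})$.

\section{Discussion}

The geometry of $\Omega$ enters only through its diameter and the triangle inequality, and $d^2$ need not be of negative type. Tightness is proved for the whole $U$-process at once. As a result, the Hoeffding decomposition is needed only for a real valued statistic, and no uniform bound on a degenerate remainder is required.

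The method depends on the H\"older continuity of each sample path. It therefore does not replace the bracketing theorem for discontinuous kernels such as indicators. Nor have we considered the rate of convergence of the Fr\'echet mean function, a separate question that was revisited by Dubey and M\"uller (2021).

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arcones, M. A. and Gin\'e, E. (1993) Limit theorems for $U$-processes. \emph{Ann. Probab.}, 21, 1494--1542.

Bercu, B. and Touati, A. (2008) Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.}, 18, 1848--1869.

Bercu, B. and Touati, T. (2018) New insights on concentration inequalities for self-normalized martingales. arXiv:1810.10590.

Billingsley, P. (1968) \emph{Convergence of Probability Measures}. New York: Wiley.

Catoni, O. (2012) Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48, 1148--1185.

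Di Nezza, E., Palatucci, G. and Valdinoci, E. (2012) Hitchhiker's guide to the fractional Sobolev spaces. \emph{Bull. Sci. Math.}, 136, 521--573.

Dubey, P. and M\"uller, H.-G. (2019) Functional models for time-varying random objects. arXiv:1907.10829.

Dubey, P. and M\"uller, H.-G. (2021) Modeling time-varying random objects and dynamic networks. arXiv:2104.04628.

Dudley, R. M. (1974) Metric entropy and the central limit theorem in $C(S)$. \emph{Ann. Inst. Fourier}, 24(2), 49--60.

Garsia, A. M., Rodemich, E. and Rumsey, H., Jr. (1970) A real variable lemma and the continuity of paths of some Gaussian processes. \emph{Indiana Univ. Math. J.}, 20, 565--578.

Gin\'e, E. (1974) On the central limit theorem for sample continuous processes. \emph{Ann. Probab.}, 2, 629--641.

Heinkel, B. (1977) Mesures majorantes et th\'eor\`eme de la limite centrale dans $C(S)$. \emph{Z. Wahrsch. verw. Geb.}, 38, 339--351.

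Hoeffding, W. (1948) A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19, 293--325.

Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. \emph{J. Am. Statist. Ass.}, 58, 13--30.

Holzmann, H. and Wilk, K. (2026) Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. arXiv:2607.01931.

Jain, N. C. and Marcus, M. B. (1975) Central limit theorems for $C(S)$-valued random variables. \emph{J. Funct. Anal.}, 19, 216--231.

Minsker, S. and Wei, X. (2020) Robust modifications of $U$-statistics and applications to covariance estimation problems. \emph{Bernoulli}, 26, 694--727.

Nolan, D. and Pollard, D. (1988) Functional limit theorems for $U$-processes. \emph{Ann. Probab.}, 16, 1291--1298.

Ossiander, M. (1987) A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Ann. Probab.}, 15, 897--919.

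Simon, L. (1997) Schauder estimates by scaling. \emph{Calc. Var. Partial Differential Equations}, 5, 391--407.

Zinn, J. (1977) A note on the central limit theorem in Banach spaces. \emph{Ann. Probab.}, 5, 283--286.

\endgroup

\section*{Supplement}
\subsection*{S1. Proofs}

Beyond basic measure theory, we use the central limit theorem for i.i.d.\ real variables, the Cram\'er--Wold device, the Arzel\`a--Ascoli theorem and Prohorov's theorem. The last states that a tight sequence of laws on a metric space has a weakly convergent subsequence (Billingsley, 1968).

We discard the null set of curves for which (A4) fails. Since $\Omega$ is separable, the distances that define $f_u$ are random variables. The processes below have continuous paths, so they are jointly measurable and are random elements of $\mathcal C(T)$.

\subsubsection*{Proof of Lemma \ref{lem:pair}}

We may assume $H=[g]_\beta>0$. As $H$ is finite, there are $a,b\in T$ with $r=|a-b|\in(0,1]$ and
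\[
g(a)-g(b)\ge\tfrac34Hr^\beta .
\]
Put $c=4^{-1/\beta}\le\frac14$, and consider $u,v\in T$ with $|u-a|\le cr$ and $|v-b|\le cr$. Moving from $a$ to $u$, or from $b$ to $v$, changes $g$ by at most $H(cr)^\beta=\frac14Hr^\beta$. Hence
\[
g(u)-g(v)\ge\tfrac14Hr^\beta,\qquad 0<|u-v|^\alpha\le2r^\alpha .
\]
Each of $u$ and $v$ ranges over a set of area at least $(cr)^2$, so
\[
J(g)\ge(cr)^4\exp\left(\frac{H}{8r^{\alpha-\beta}}\right).
\]
Taking logarithms gives
\[
H\le8r^{\alpha-\beta}\{\log J(g)+4\log(1/c)+4\log(1/r)\}.
\]
The lemma follows from $r\le1$, $\log J(g)\ge0$ and $r^{\alpha-\beta}\log(1/r)\le1/(\alpha-\beta)$. \done

\subsubsection*{Proof of Lemma \ref{lem:exp}}

For real $z$ we have $e^{-z+z^2}\ge1-z+z^2>0$ and $(1-z+z^2)(1+z+z^2)=1+z^2+z^4\ge1$. Therefore $e^{z-z^2}\le1+z+z^2$. Put $q=k/\sqrt m-L^2/m$ and take $z=k/\sqrt m$. Then $q\le z-z^2$, and since $k$ is centered,
\[
Ee^{q(X,X')}\le1+\sigma^2/m .
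\]
Averaging over the permutations $\pi$ of $\{1,\ldots,n\}$ gives every ordered pair of distinct indices the same weight, so
\[
\sqrt m\,A_nk-A_n(L^2)=m\,A_nq=\frac1{n!}\sum_\pi\sum_{l=1}^mq(X_{\pi(2l-1)},X_{\pi(2l)}).
\]
Each inner sum has $m$ independent terms. By convexity of the exponential function,
\[
Ee^{mA_nq}\le\{Ee^{q(X,X')}\}^m\le(1+\sigma^2/m)^m\le e^{\sigma^2},
\]
as claimed. \done

\subsubsection*{Proof of Theorem \ref{thm:main}}

\emph{Step 1. Finite dimensional distributions.} This is the projection argument of Hoeffding (1948). Let $h=\sum_la_lh_{u_l}$ be a finite linear combination, which is a bounded, symmetric and centered kernel. Put $h^*(x)=Eh(x,X')$ and $\rho(x,y)=h(x,y)-h^*(x)-h^*(y)$. Then
\begin{equation}\label{eq:proj}
\sum_la_lU_n(u_l)=\frac2{\sqrt n}\sum_{i=1}^nh^*(X_i)+\sqrt n\,A_n\rho .
\end{equation}
Since $E\rho(x,X')=0$ for all $x$, the variables $\rho(X_i,X_j)$, $i<j$, are orthogonal. The last term of \eqref{eq:proj} thus has second moment $2E\rho^2(X,X')/(n-1)\to0$. By the central limit theorem, \eqref{eq:proj} converges to the centered normal law with variance
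\[
4E\{h^*(X)^2\}=4E\{h(X,X')h(X,X'')\}=\sum_{l,l'}a_la_{l'}R(u_l,u_{l'}).
\]
By the Cram\'er--Wold device, the finite dimensional distributions of $U_n$ have the asserted limits.

\medskip\noindent
\emph{Step 2. The H\"older constant.} The function $d^2$ is $2M$-Lipschitz in each argument. Each of $x$ and $y$ occurs four times in $f_u(x,y)$, so (A4) gives
\[
|f_u(x,y)-f_v(x,y)|\le8M\{G(x)+G(y)\}\,|u-v|^\alpha .
\]
Consequently $|h_u-h_v|\le L\,|u-v|^\alpha$, where
\[
L(x,y)=2M\{G(x)+G(y)+2EG(X)\},\qquad \sigma=\{EL^2(X,X')\}^{1/2}\le8M\|G\|_2 .
\]
Put $Z_n(u)=\sqrt m\,A_nh_u$ with $m=\lfloor n/2\rfloor$, and $V_n=A_n(L^2)$, so that $EV_n=\sigma^2$. For $u\ne v$, apply Lemma \ref{lem:exp} to $k=(h_u-h_v)/|u-v|^\alpha$ and integrate over $(u,v)$. By Tonelli's theorem, $E\{e^{-V_n}J(Z_n)\}\le e^{\sigma^2}$. Jensen's inequality then gives
\[
E\log J(Z_n)=EV_n+E\log\{e^{-V_n}J(Z_n)\}\le2\sigma^2 .
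\]
Lemma \ref{lem:pair} applies to each path of $Z_n$, because $[Z_n]_\beta\le[Z_n]_\alpha\le\sqrt m\,A_nL<\infty$. As $U_n=\sqrt{n/m}\,Z_n$ and $n/m\le3$, we obtain
\begin{equation}\label{eq:holder}
E([U_n]_\beta)\le\sqrt3\,(16\sigma^2+K)\qquad\text{for all }n\ge2.
\end{equation}

\medskip\noindent
\emph{Step 3. Conclusion.} By the Arzel\`a--Ascoli theorem, the set
\[
S_\lambda=\{g\in\mathcal C(T):\ |g(0,0)|\le\lambda,\ [g]_\beta\le\lambda\}
\]
is compact. Step 1 shows that $U_n(0,0)$ is bounded in probability. Together with \eqref{eq:holder} and Markov's inequality, this gives $\sup_nP(U_n\notin S_\lambda)\to0$ as $\lambda\to\infty$, so $(U_n)$ is tight. By Prohorov's theorem, every subsequence has a further subsequence that converges weakly in $\mathcal C(T)$. Every such limit has the Gaussian finite dimensional distributions of Step 1, and these determine a law on $\mathcal C(T)$. Hence the whole sequence converges to that law. \done

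\subsubsection*{Proof of Corollary \ref{cor:finite}}

If $\sigma=0$, then $[U_n]_\beta=0$ almost surely. Otherwise, apply Step 2 to $h_u/\sigma$ and $L/\sigma$. Then \eqref{eq:holder} becomes $E([U_n]_\beta)\le\sqrt3\,(16+K)\sigma\le B$.

For $h=h_{(0,0)}$, the two terms on the right of \eqref{eq:proj} are orthogonal, and $Eh^2=2E(h^{*})^2+E\rho^2$. Therefore
\[
E\{U_n(0,0)^2\}=4E(h^{*})^2+\frac2{n-1}E\rho^2\le2Eh^2\le\frac{M^4}2 .
\]
The second bound now follows from $\sup_u|U_n(u)|\le|U_n(0,0)|+[U_n]_\beta$. \done

\end{document}
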